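# A simple proof of asymptotic normality of the GWASH estimator for Gaussian data, with a corrected variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The GWASH estimator of Schwartzman, Schork, Zablocki and Thompson estimates heritability from the marginal correlations between a trait and $m$ genomic markers in $n$ subjects. Their main theorem asserts that it is asymptotically normal with an explicit variance. This article gives a short, direct derivation of the limit law, using a rotation, an algebraic identity and the Gaussian Poincaré inequality. We assume Gaussian data, bounded $m/n$ and a bounded fourth spectral moment of the marker correlation matrix. To center the limit at the heritability, we also use a form of the original balance condition, imposed on the standardized coefficients. The theorem as stated in the authors' 2017 manuscript is false, because its variance omits a term that matters when individual markers have large effects. We prove it with this term included, and show that under our assumptions the original conclusion holds if and only if the term is negligible.

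## 1 Introduction

Genome-wide association studies (GWAS) usually release one association statistic per marker and withhold the subject-level data. Schwartzman, Schork, Zablocki and Thompson [9] proposed to estimate the heritability $h^2$ from these statistics by

$$\hat h^2=\frac{m}{n\hat\mu_2}(s^2-1). \tag{1}$$

Here $s^2$ is the mean square of the correlation scores, $\mu_k$ is the $k$th spectral moment of the linkage disequilibrium (LD) matrix, and $\hat\mu_2$ estimates $\mu_2$. Their Theorem 1 states that this GWASH estimator is asymptotically normal with mean $h^2$ and variance $\psi^2/n$, where

$$\psi^2=2\left(\frac{m}{n\mu_2}+2\frac{\mu_3}{\mu_2^2}h^2-h^4\right). \tag{2}$$

In this paper we obtain the limit law directly. We regress the markers on the trait and rotate the sample so that the trait lies along the first axis. Up to a negligible error, the numerator of (1) is then a polynomial of degree two in Gaussian variables, whose moment generating function is explicit. The same expansion gives the mean of $\hat\mu_2$, and one gradient bound controls its variance.

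The calculation shows that the variance is in general $(\psi^2+d)/n$, with an explicit correction $d$. For instance, with independent markers, $m=n$, and one marker explaining half the variance of the trait, (2) gives $7/2$ while the true value is $5/2$. The statement in [9] therefore cannot be proved verbatim. Theorem 1 below corrects it and, under Assumptions 1 and 2, determines exactly when (2) is valid. Like the original, it requires neither bounded eigenvalues nor a banded LD matrix. All our comments on [9] refer to the manuscript of October 2017; we have not compared it with the journal version.

The only earlier argument we know for this limit law is that of [9], which rests on Dicker's central limit theorem [5] (see Section 3). The closest later work is by Azriel, Davenport and Schwartzman [1]. They prove consistency for random coefficients, allowing non-Gaussian data, and find that standardization causes bias under strong dependence or concentrated effects. They do not study limit laws. Central limit theorems for the related LD score regression estimator are given by Jiang et al. [7] for finite-range dependence and by Xue and Zhao [10] for block-diagonal LD. Hu, Li and Li [6] extend Dicker's estimator with known covariance to several traits, again using his main tool, the second-order Poincaré inequality [3].

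Below we set up the model, review the earlier argument, state the results and give three examples that explain each departure from the original statement. Complete proofs are in the Appendix.

## 2 The model and the estimator

### 2.1 The Gaussian polygenic model

We observe $n$ independent copies of $(x,y)$, where

$$y=x^T\beta+\varepsilon,\qquad x\sim N(0,\Sigma),\qquad \varepsilon\sim N(0,\sigma^2),$$

the error is independent of $x$, and $\beta\in\mathbb R^m$ is nonrandom. All parameters may depend on $n$.

Neither $h^2=\operatorname{Var}(x^T\beta)/\operatorname{Var}(y)$ nor the estimator changes when a marker or the trait is rescaled. Unless stated otherwise, we therefore work on the *standardized scale*, where $\operatorname{Var}(x_j)=\operatorname{Var}(y)=1$. Then $\Sigma$ is the LD matrix, which we denote by $R$. Put

$$\mu_k=\frac1m\operatorname{tr}(R^k),\qquad \tau_k^2=\beta^TR^k\beta,\qquad \rho=R\beta .$$

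Thus $\rho_j=\operatorname{Cor}(x_j,y)$, $\tau_1^2=h^2$, $\tau_2^2=\|\rho\|^2$ and $\tau_3^2=\rho^TR\rho$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Rightarrow$ for convergence in distribution.

### 2.2 The GWASH estimator

Let $N=n-1$. Let $r_j$ be the sample correlation of marker $j$ with the trait, and $r_{jk}$ that of markers $j$ and $k$. The estimator of [9] is (1) with

$$s^2=\frac Nm\sum_j r_j^2,\qquad \hat\mu_2=\frac1m\sum_{j,k}r_{jk}^2-\frac{m-1}{N}. \tag{3}$$

## 3 The argument via the Dicker estimator

Theorem 1 of [9] inherits Gaussianity from [5]. It assumes that $m/n$ converges, that the variance components and the first four spectral moments of $\Sigma$ are bounded, and that

$$\Delta_3:=\sum_{k=1}^3\left|\beta^T\Sigma^k\beta-\|\beta\|^2\,\frac{\operatorname{tr}(\Sigma^k)}{m}\right|=o(n^{-1/2}). \tag{4}$$

Its proof has two steps. The first applies Dicker's Proposition 2 to the markers divided by their population standard deviations. Dicker's theory in turn uses Wishart moment formulas and Chatterjee's second-order Poincaré inequality [3]. This step needs the hypotheses to hold on the standardized scale, and we read them that way. Example 2 shows that this reading is necessary.

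The second step replaces population standard deviations by sample ones, at a relative cost of $O_P(n^{-1/2})$. That is the order of the standard error, so the bound does not transfer the limit law. Example 1 shows that the law can indeed change.

Our proof uses neither step, and no result of [5] or [9].

## 4 Asymptotic distribution of the estimator

### 4.1 The second spectral moment

**Assumption 1.** The model of Section 2.1 holds, $m,n\to\infty$, and both $m/n$ and $\mu_4$ are bounded.

The only fact needed about the denominator of (1) is the following.

**Lemma 1.** *Under Assumption 1, $\hat\mu_2=\mu_2+o_P(n^{-1/2})$.*

### 4.2 The limit law for arbitrary coefficients

For a single subject $(x,y)$, define

$$G=G_1-G_2,\qquad G_1=2y\,\rho^Tx-\tau_2^2y^2,\qquad G_2=\sum_j\rho_j^2x_j^2 .$$

This is the influence function of $\sum_j r_j^2$. The term $G_2$ comes from standardizing the markers in the sample.

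Centered jointly Gaussian variables satisfy $\operatorname{Cov}(z_1z_2,z_3z_4)=E(z_1z_3)E(z_2z_4)+E(z_1z_4)E(z_2z_3)$. Hence

$$\operatorname{Var}(G_1)=4\tau_3^2-2\tau_2^4,\qquad \operatorname{Var}(G_2)=2\sum_{j,k}\rho_j^2\rho_k^2R_{jk}^2\le2\tau_2^4, \tag{5}$$

and $\operatorname{Cov}(G_1,x_j^2)=4\rho_j(R\rho)_j-2\tau_2^2\rho_j^2$. Consequently $\operatorname{Var}(G)=\operatorname{Var}(G_1)+\mu_2^2d$, where

$$d=\frac{1}{\mu_2^2}\left(2\sum_{j,k}\rho_j^2\rho_k^2R_{jk}^2-8\sum_j\rho_j^3(R\rho)_j+4\tau_2^2\sum_j\rho_j^4\right). \tag{6}$$

**Proposition 1.** *Under Assumption 1, with no further condition on $\beta$,*

$$\sqrt n\left(\hat h^2-\frac{\tau_2^2}{\mu_2}\right)=\omega Z_n+\tau_2^2\,o_P(1),\qquad \omega^2=\frac{2m}{n\mu_2}+\frac{\operatorname{Var}(G)}{\mu_2^2},$$

*where $Z_n\Rightarrow N(0,1)$.*

### 4.3 The main theorem

Proposition 1 shows that the estimator targets $\tau_2^2/\mu_2$. A balance condition identifies this target with $h^2$ and expresses $\operatorname{Var}(G_1)$ through spectral moments.

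**Assumption 2.** $\tau_2^2=\mu_2h^2+o(\psi/\sqrt n)$ and $\tau_3^2=\mu_3h^2+o(\psi^2)$.

The Cauchy–Schwarz inequality gives $\mu_2^2\le\mu_1\mu_3=\mu_3$, so

$$\psi^2\ge\frac{2m}{n\mu_2}+2h^2. \tag{7}$$

On the standardized scale, $|\tau_k^2-\mu_kh^2|\le|\tau_k^2-\mu_k\tau_0^2|+\mu_k|\tau_1^2-\tau_0^2|\le\mu_k\Delta_3$ for $k=2,3$. Thus, under Assumption 1, condition (4) implies Assumption 2 whenever $m/n+h^2$ stays away from zero. If instead $\psi\to0$, the tolerance in (4) is too coarse (Example 3). Assumption 2 holds automatically when $h^2=0$ or $R=I$.

**Theorem 1.** *Under Assumptions 1 and 2, $\hat h^2-h^2=O_P(n^{-1/2})$ and*

$$\sqrt n(\hat h^2-h^2)=\omega Z_n+o_P(\psi),\qquad Z_n\Rightarrow N(0,1),\qquad \omega^2=\psi^2+d+o(\psi^2). \tag{8}$$

*In particular:*

*(i) The conclusion of [9], namely $\sqrt n(\hat h^2-h^2)/\psi\Rightarrow N(0,1)$, holds if and only if $d=o(\psi^2)$. A sufficient condition is $\|R\|\max_j|\rho_j|\to0$.*

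*(ii) If $m/n$ stays away from zero, then $\sqrt n(\hat h^2-h^2)/\sqrt{\psi^2+d}\Rightarrow N(0,1)$.*

The sufficient condition in (i) holds if $\max_j|\rho_j|=o(m^{-1/4})$. When $\|R\|$ is bounded, it only requires $\max_j|\rho_j|\to0$.

## 5 Examples

Each example satisfies the hypotheses listed at the start of Section 3 and violates the conclusion of [9].

**Example 1 (the correction is needed).** Let $\Sigma=I$, $\operatorname{Var}(y)=1$ and $\beta=(h,0,\dots,0)^T$. Then $\Delta_3=0$ and $d=4h^6-6h^4$, so

$$\psi^2+d=\frac{2m}{n}+4h^2(1-h^2)^2 .$$

For $m=n$ and $h^2=1/2$ this equals $5/2$, whereas $\psi^2=7/2$.

This value can be checked without our results. Here $r_2^2,\dots,r_m^2$ are independent $\mathrm{Beta}(\frac12,\frac{N-1}2)$ variables, independent of $r_1$, each with variance asymptotic to $2/n^2$. The classical asymptotic variance of $r_1^2$ is $4h^2(1-h^2)^2/n$.

**Example 2 (the standardized scale is needed).** Let $m=n$ be even. On the unstandardized scale, let $\Sigma$ be block diagonal with blocks

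$$K=\begin{pmatrix}1&9/8\\9/8&4\end{pmatrix},$$

and take $\beta\propto(2,1,2,1,\dots)^T$ with $\beta^T\Sigma\beta=\sigma^2=1/2$. For $u=(2,1)^T$, the identity $u^TK^ku=\|u\|^2\operatorname{tr}(K^k)/2$ holds for $k=0,1$, and hence for all $k$ by the Cayley–Hamilton theorem. So $\Delta_3=0$.

After standardization, the blocks have off-diagonal entry $9/16$ and the coefficient vector is constant. It is therefore an eigenvector of $R$ with eigenvalue $25/16$, while $\mu_2=337/256$. By Proposition 1, $\hat h^2\to(400/337)h^2$ in probability, so even consistency fails.

**Example 3 (the tolerance must scale with $\psi$).** On the standardized scale, let $R$ have $2\times2$ blocks with off-diagonal entry $1/2$. Take $\beta$ constant, $h^2=n^{-3/4}$ and $m\asymp n^{1/4}$. Then $\Delta_3=O(h^2)=o(n^{-1/2})$ and $\tau_2^2/\mu_2=6h^2/5$. Also $\psi\asymp h$, and $\omega=O(h)$ by (5). By Proposition 1, $\sqrt n(\hat h^2-h^2)/\psi$ diverges at the rate $\sqrt n\,h=n^{1/8}$.

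## 6 Discussion

Within the Gaussian model and under the balance condition, Theorem 1 justifies the variance (2) for highly polygenic traits, where every marginal correlation is small. For independent markers, $d=(4h^2-6)\sum_j\rho_j^4\le0$, so large individual effects make (2) conservative.

The proof uses $\hat\mu_2$ only through the conclusion of Lemma 1. The results therefore also hold when $\hat\mu_2$ is computed from a reference sample from the same population whose size is at least proportional to $n$. Gaussianity is essential to the rotation argument, and we make no claim for discrete genotypes.

## A Proofs

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The notation $A\lesssim B$ means that $A$ is at most a constant times $B$, where the constant depends only on the bounds in Assumption 1. We take $N\ge13$.

Express the centered data in an orthonormal basis of the orthogonal complement of $(1,\dots,1)^T$. This gives vectors $\mathbf x_1,\dots,\mathbf x_m,\mathbf y\in\mathbb R^N$ whose $N$ rows are independent copies of $(x,y)$. Sample correlations are cosines of the angles between these vectors.

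Let $C=R-\rho\rho^T$, the covariance matrix of $x-\rho y$, and put $c_j=C_{jj}=1-\rho_j^2$. Assumption 1 implies that $\mu_2$ and $\mu_3$ are bounded and at least 1. Since $0\preceq C\preceq R$, we also have

$$1\le\|R\|\le(m\mu_4)^{1/4}=o(\sqrt m),\qquad \tau_2^2\le\|R\|h^2,\qquad \sum_kC_{jk}^2\le\|C\|c_j\le\|R\|. \tag{9}$$

### A.1 Supporting lemmas

The matrix with columns $\mathbf x_j-\rho_j\mathbf y$ is independent of $\mathbf y$ and has independent $N(0,C)$ rows. Multiply it on the left by an orthogonal matrix that depends only on $\mathbf y$ and has first row $\mathbf y^T/\lambda$, where $\lambda=\|\mathbf y\|$. The new rows $w_1,\dots,w_N$ are again independent $N(0,C)$ vectors, independent of $\mathbf y$. In these coordinates,

$$r_j^2=\frac{a_j^2}{a_j^2+q_j},\qquad a_j=\rho_j\lambda+w_{1j},\qquad q_j=\sum_{i=2}^Nw_{ij}^2 .$$

The vector $(a_j)$ is independent of the vector $(q_j)$. For one marker, this is the classical representation of the sample correlation; see Ruben [8].

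Define

$$\theta_j=\frac{Ea_j^2}{N}=\rho_j^2+\frac{c_j}N,\qquad \alpha_j=\frac{a_j^2}{N}-\theta_j,\qquad b_j=\alpha_j+\frac{c_j}{N},\qquad \gamma_j=\frac{q_j-Eq_j}{N}.$$

Then $1/N\le\theta_j\le1$ and

$$N\alpha_j=\rho_j^2(\lambda^2-N)+2\lambda\rho_jw_{1j}+(w_{1j}^2-c_j). \tag{10}$$

**Lemma 2.** *Uniformly in $\rho_j\in[-1,1]$,*

$$r_j^2=\theta_j+c_j\alpha_j-\rho_j^2\gamma_j-b_j\gamma_j+e_j, \tag{11}$$

*where $Eb_j^2\lesssim\theta_j/N$ and $E|e_j|\lesssim\theta_j/N$. Moreover, $\|r_j^2\|_3\lesssim\theta_j$ and $|Er_j^2-\theta_j|\lesssim\theta_j/N$.*

*Proof.* Drop the index $j$ and put $\delta=\alpha+\gamma$. Then $1+\delta=\|\mathbf x\|^2/N\sim\chi^2_N/N$, so $\|\delta\|_6\lesssim N^{-1/2}$ and $\|(1+\delta)^{-1}\|_6\lesssim1$. By (10) and $\lambda^2\sim\chi_N^2$,

$$\|\alpha\|_6+\|b\|_6\lesssim\frac{|\rho|}{\sqrt N}+\frac1N\lesssim\sqrt{\theta/N}\le\theta .$$

Since $r^2=(\theta+\alpha)/(1+\delta)$, Hölder's inequality gives $\|r^2\|_3\lesssim\theta$. Using $\theta+\alpha=\rho^2+b$, we get the exact identity

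$$r^2=(\theta+\alpha)(1-\delta)+r^2\delta^2=\theta+\alpha-(\rho^2+b)(\alpha+\gamma)+r^2\delta^2 .$$

This is (11) with $e=r^2\delta^2-b\alpha$, and

$$E|e|\le\|r^2\|_3\|\delta\|_3^2+\|b\|_2\|\alpha\|_2\lesssim\theta/N.$$

Finally, $\alpha$ and $\gamma$ have mean zero, and so does $b\gamma$ by independence. Hence $Er^2-\theta=Ee$. $\square$

*Proof of Lemma 1.* Let $F=\sum_{j,k}r_{jk}^2$. Lemma 2 does not require $\sigma^2>0$, so it applies with marker $k$ as the trait and with $\theta_{jk}=R_{jk}^2+(1-R_{jk}^2)/N$. We have

$$\sum_{j,k}\theta_{jk}=m\mu_2+\frac{m(m-\mu_2)}{N}\lesssim m .$$

Summing the last two bounds of Lemma 2 gives $\|F\|_3\lesssim m$ and, by (3), $E\hat\mu_2=\mu_2+O(1/N)$.

For the variance we use the Gaussian Poincaré inequality [2, Section 1.6]: if $z$ is a standard Gaussian vector, and $f$ and its weak gradient are square integrable under its law, then $\operatorname{Var}f(z)\le E\|\nabla f(z)\|^2$.

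Let $P_j$ be the orthogonal projection onto $\mathbf x_j^\perp$. Then

$$\nabla_{\mathbf x_j}F=\frac{4}{\|\mathbf x_j\|}P_j\sum_kr_{jk}\frac{\mathbf x_k}{\|\mathbf x_k\|},\qquad\text{so}\qquad \|\nabla_{\mathbf x_j}F\|^2\le\frac{16\sqrt F}{\|\mathbf x_j\|^2}\sum_kr_{jk}^2,$$

because the Gram matrix $(r_{jk})$ of the unit vectors has operator norm at most its Frobenius norm $\sqrt F$.

Write the marker matrix as a standard Gaussian matrix times $R^{1/2}$. This multiplies the squared norm of the gradient by at most $\|R\|$. The Poincaré and Hölder inequalities give

$$\operatorname{Var}(F)\le16\|R\|\sum_{j,k}\|\sqrt F\|_3\,\|r_{jk}^2\|_3\,\big\|\|\mathbf x_j\|^{-2}\big\|_3\lesssim\frac{\|R\|\,m^{3/2}}{N}.$$

The application is legitimate because $F$ is bounded, is smooth off finitely many subspaces of codimension $N$, and has a square-integrable gradient by the same estimate. By (9), $N\operatorname{Var}(\hat\mu_2)\lesssim\|R\|/\sqrt m\to0$. Chebyshev's inequality completes the proof. $\square$

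The last lemma is a standard fact about quadratic forms (compare [4]).

**Lemma 3.** *Let $Q=z^TMz-\operatorname{tr}M+g^Tz$, with $z$ standard Gaussian and $M$ symmetric. Along any sequence with $\|M\|^2/\operatorname{Var}(Q)\to0$, we have $Q/\sqrt{\operatorname{Var}(Q)}\Rightarrow N(0,1)$.*

*Proof.* Rotate and rescale so that $M=\operatorname{diag}(\nu_i)$ and $\operatorname{Var}(Q)=\sum_i(2\nu_i^2+g_i^2)=1$. Then $\max_i|\nu_i|\to0$, and for each fixed real $t$, eventually

$$\log Ee^{tQ}=\sum_i\left[-\tfrac12\log(1-2t\nu_i)-t\nu_i+\frac{t^2g_i^2}{2(1-2t\nu_i)}\right]=\frac{t^2}{2}\Big(1+O\big(\max_i|\nu_i|\big)\Big).\qquad\square$$

### A.2 Proof of Proposition 1

Let $U=\sum_j(Nr_j^2-1)$, so that $\hat h^2=U/(n\hat\mu_2)$. We reduce $U$ to a Gaussian polynomial of degree two, apply Lemma 3, and divide by $\hat\mu_2$.

**Step 1: Reduction.** Multiply (11) by $N$ and sum over $j$. By (9), the constant term of $U$ is

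$$\sum_j(N\theta_j-1)=(n-2)\tau_2^2=n\tau_2^2+o(\sqrt m).$$

Also $\sum_j\theta_j\le\tau_2^2+m/N\lesssim\|R\|$, so $E|N\sum_je_j|\lesssim\|R\|=o(\sqrt m)$.

The vectors $(b_j)$ and $(\gamma_j)$ are independent, with $|Eb_jb_k|\lesssim(\theta_j+\theta_k)/N$ and $E\gamma_j\gamma_k=2(N-1)C_{jk}^2/N^2$. Therefore

$$E\Big(N\sum_jb_j\gamma_j\Big)^2\lesssim\sum_j\theta_j\sum_kC_{jk}^2\lesssim\|R\|^2=o(m).$$

It remains to treat $N\sum_j(c_j\alpha_j-\rho_j^2\gamma_j)$. Put $v_j=c_j\rho_j$ and $\kappa=\sum_jc_j\rho_j^2$, and substitute (10). The only term that is not a polynomial is $2\lambda v^Tw_1$. Since $E(\lambda-\sqrt N)^2\le E(\lambda^2-N)^2/N=2$, replacing $\lambda$ by $\sqrt N$ in this term costs at most $8v^TCv\le8\|R\|^2=o(m)$ in mean square. We conclude that

$$U=n\tau_2^2+Q+o_P(\sqrt m), \tag{12}$$

where

$$Q=\kappa(\|\mathbf y\|^2-N)+2\sqrt N\,v^Tw_1+\sum_jc_j(w_{1j}^2-c_j)-\sum_{i=2}^N\sum_j\rho_j^2(w_{ij}^2-c_j).$$

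**Step 2: Normality.** The four terms of $Q$ are uncorrelated, so

$$\operatorname{Var}(Q)=2N\kappa^2+4Nv^TCv+2\sum_{j,k}c_jc_kC_{jk}^2+2(N-1)\sum_{j,k}\rho_j^2\rho_k^2C_{jk}^2 .$$

For a single subject, write $x=\rho y+\xi$ with $\xi\sim N(0,C)$ independent of $y$. Then $G=\kappa y^2+2y\,v^T\xi-\sum_j\rho_j^2\xi_j^2$, and

$$\operatorname{Var}(G)=2\kappa^2+4v^TCv+2\sum_{j,k}\rho_j^2\rho_k^2C_{jk}^2 .$$

Now $c_jc_k-\rho_j^2\rho_k^2=1-\rho_j^2-\rho_k^2$ and $\operatorname{tr}(C^2)=m\mu_2-2\tau_3^2+\tau_2^4$. By (9) and $\tau_3^2\le\|R\|\tau_2^2$,

$$\operatorname{Var}(Q)-N\operatorname{Var}(G)=2\operatorname{tr}(C^2)-4\sum_j\rho_j^2\sum_kC_{jk}^2=2m\mu_2+O(\|R\|^2).$$

Hence $\operatorname{Var}(Q)=n\mu_2^2\omega^2(1+o(1))$, and $n\mu_2^2\omega^2\ge2m$.

Write $w_i=C^{1/2}z_i$ with independent standard Gaussian $z_i$. In the variables $(\mathbf y,z_1,\dots,z_N)$, the quadratic part of $Q$ is block diagonal. Its blocks are $\kappa I$, $C^{1/2}\operatorname{diag}(c_j)C^{1/2}$ and copies of $-C^{1/2}\operatorname{diag}(\rho_j^2)C^{1/2}$. Each has norm at most $\|R\|=o(\sqrt m)$. Lemma 3 and (12) give

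$$Z_n':=\frac{U-n\tau_2^2}{\sqrt n\,\mu_2\,\omega}\Rightarrow N(0,1).$$

**Step 3: Division.** We have the identity

$$\sqrt n\left(\hat h^2-\frac{\tau_2^2}{\mu_2}\right)=\omega\,\frac{\mu_2}{\hat\mu_2}Z_n'+\tau_2^2\sqrt n\left(\frac1{\hat\mu_2}-\frac1{\mu_2}\right).$$

Since $\mu_2\ge1$, Lemma 1 gives the result with $Z_n=(\mu_2/\hat\mu_2)Z_n'$. $\square$

### A.3 Proof of Theorem 1

By (7), $h^2\le h\le\psi$. Assumption 2 therefore gives $\tau_2^2=O(\psi)$, $\tau_3^2=O(\psi^2)$ and, by (5),

$$\operatorname{Var}(G_1)=4\mu_3h^2-2\mu_2^2h^4+o(\psi^2).$$

Thus $\omega^2=\psi^2+d+o(\psi^2)$. Since also $\sqrt n(\tau_2^2/\mu_2-h^2)=o(\psi)$, Proposition 1 yields (8). By (5), both $G_1$ and $G_2$ have variance $O(\psi^2)$. Hence $\omega=O(\psi)=O(1)$ and $\hat h^2-h^2=O_P(n^{-1/2})$.

(i) The ratio $\omega/\psi$ is bounded. Along any subsequence on which it tends to $t$, (8) gives $\sqrt n(\hat h^2-h^2)/\psi\Rightarrow N(0,t^2)$. So the full sequence converges to $N(0,1)$ exactly when $\omega/\psi\to1$, that is, when $d=o(\psi^2)$.

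If $\|R\|\max_j|\rho_j|\to0$, then (5), (9) and $\sum_kR_{jk}^2\le\|R\|$ give

$$\operatorname{Var}(G_2)\le2\|R\|^2h^2\max_j\rho_j^2=o(\psi^2).$$

By the Cauchy–Schwarz inequality, $\mu_2^2d=\operatorname{Var}(G_2)-2\operatorname{Cov}(G_1,G_2)=o(\psi^2)$.

(ii) Here $\omega^2\ge2m/(n\mu_2)$ stays away from zero while $\psi$ is bounded. Hence $(\psi^2+d)/\omega^2\to1$ and the remainder in (8) is $o_P(\omega)$. $\square$
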